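\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sr}{\operatorname{sr}}

\title{The optimal gain per layer of wide ReLU networks on solution branches of polynomial parametric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equation-driven neural networks (EDNNs) locate the bifurcations of a system with $d$ parameters by first fitting a solution branch. For ReLU networks of width $O(N)$ and depth $O(L)$, Hao and Zheng bounded the best fitting error on an $\alpha$-H\"older branch by $O((N^2L^2\log N)^{-\alpha/d})$. We show how far this can be improved for polynomial systems and wide networks. On a semialgebraic $\alpha$-H\"older branch over a compact set, $L$ hidden layers of width $N$ with unrestricted weights achieve the uniform error $O((KL/N)^{2\alpha(L-C_0d)})$, provided that $L>C_0d$ and $N\ge KL^K$. Here $C_0$ is an absolute constant, $K$ depends on the branch, and the bifurcations may be arbitrarily degenerate. Two lower bounds accompany this construction. For $d\ge2$ and every rational $\alpha\in(0,1]$, the coefficient $2\alpha$ cannot be increased. Moreover, some Lipschitz branches force a loss of order $d/\log d$ layers, so the term $C_0d$ is optimal up to a logarithm.
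\end{abstract}

\noindent\textbf{Keywords:} ReLU networks $\cdot$ polynomial parametric systems $\cdot$ bifurcations $\cdot$ lower bounds

\section{Introduction}
Many steady-state models lead, after discretization, to polynomial systems $\mathbf F(\mathbf u,p)=\mathbf 0$ with a parameter $p\in\R^d$. A solution branch $\mathbf u(p)$ is analytic where the Jacobian is invertible. On the bifurcation set it may be only H\"older continuous, and that set can itself be curved and singular. A method that computes bifurcations from an approximate branch therefore needs accuracy exactly where the branch is least regular.

The equation-driven neural network (EDNN) of Hao and Zheng \cite{HZ} is such a method. Using a theorem of Shen, Yang and Zhang \cite{SYZ}, they show that a branch with modulus of continuity $\omega$ on a subset of $[-R,R]^d$ is approximated by a ReLU network of width $O(N)$ and depth $O(L)$ with error
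\begin{equation}\label{old}
O\Big(\omega\big(2R\,(N^2L^2\log_3(N+2))^{-1/d}\big)\Big)
\end{equation}
\cite[Theorem 3.1]{HZ}. This estimate makes no use of the equation. Every example in \cite{HZ} is a polynomial system, so we ask what the right estimate is for such systems.

Much faster rates are known for special targets. These include polynomials \cite{Yar,LSYZ}, rational functions away from their poles \cite{Tel17}, analytic functions \cite{LSW}, and functions with point and edge singularities \cite{MOPS}. Another line of work obtains networks from numerical algorithms \cite{KBK}, and bounded semialgebraic functions can be represented exactly by a network coupled to an ODE \cite{MLH}. In the opposite direction, counting affine pieces on a line shows that $L$ hidden layers of width $N$ cannot beat the order $N^{-2L}$ on a smooth non-affine function \cite{Tel16,Yar}. To approach this limit, one cannot afford to lose even a constant factor in the depth. We know of no earlier result that does so for arbitrary algebraic singularities.

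In this paper we prove the following for semialgebraic branches on compact sets and networks with unrestricted weights.
\begin{itemize}
\item If $L>C_0d$ and $N\ge KL^K$, the argument of $\omega$ in \eqref{old} can be replaced by $(KL/N)^{2(L-C_0d)}$ (Theorem~\ref{main}). The constant $K$ depends on the branch, but $C_0$ is absolute.
\item The factor $2$ is optimal for $d\ge2$ and every rational H\"older exponent. It is already optimal for the quadratic equation studied in \cite{HZ} (Sections~\ref{one} and~\ref{two}).
\item The counting bound $N^{-2L}$ is not attainable for all Lipschitz branches. For $L>C_0d$, their worst-case exponent lies between $2L-2C_0d$ and $2L-(1-o(1))d/\log_2d$ (Theorem~\ref{delay}).
\end{itemize}
The main ingredient is a structure theorem. A Lipschitz semialgebraic function is affine up to $O(h^2)$ on any set where the signed square roots of finitely many simpler functions vary by at most $h$. The proof draws on the theory of Lipschitz stratifications \cite{Mos,Par,HY}. The network then extracts the digits of all these functions concurrently, in the manner of on-line arithmetic \cite{TE}.

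Section 2 fixes the setting and outlines the construction. Section 3 proves the upper bound, Section 4 gives the examples and lower bounds, and Section 5 lists what remains open.

\section{EDNN and the approximation algorithm}
Let $\mathbf F:\R^n\times\R^d\to\R^n$ be polynomial and let $E\subset[-R,R]^d$ be compact and semialgebraic. A \emph{branch} is a continuous semialgebraic map $\mathbf u:E\to\R^n$ with $\mathbf F(\mathbf u(p),p)=\mathbf 0$. If the system has finitely many real solutions for each $p\in E$, then every continuous solution is semialgebraic, by cell decomposition. Conversely, every semialgebraic function solves a nonzero polynomial equation.

The first step of the EDNN fits $\mathbf u$ by a network
\[
\mathbf u_N=A_{L}\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,\qquad \sigma(t)=\max(t,0),
\]
where the $A_i$ are affine and each of the $L$ hidden layers has at most $N$ neurons. For $L=0$ the network is affine. We study
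\[
\cE_{N,L}(\mathbf u)=\inf_{\mathbf u_N}\ \max_{p\in E}\|\mathbf u(p)-\mathbf u_N(p)\|_\infty .
\]

We use the basic theory of semialgebraic sets freely \cite{BCR}. This includes quantifier elimination, semialgebraic choice, dimension theory, polynomial growth in one variable, and uniform bounds on the number of monotonicity intervals in a family. A property holds \emph{generically} if it holds off the zero set of a nonzero polynomial. Semialgebraic functions are generically analytic.

We call a function on $\R^d$ \emph{tame} if it is semialgebraic and globally Lipschitz. A $\Lambda$-Lipschitz semialgebraic function $\theta$ on a subset has the tame extension $\inf_y\{\theta(y)+\Lambda\|x-y\|\}$. By Kurdyka's decomposition theorem (see \cite{KP}), every semialgebraic set is a finite union of semialgebraic pieces, in each of which any two points are joined by an arc of length at most a constant times their distance. Together these facts give the following.
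\begin{itemize}
\item[(E)] Let $\theta$ be semialgebraic and $C^1$, with bounded gradient, on an open semialgebraic set $U$. Then near a generic point of $U$ it coincides with one of finitely many tame functions.
\end{itemize}
A \emph{graph function} on $\R^d$ has the form $y-\theta(x')$, where $\theta$ is tame and $(x',y)\in\R^{d-1}\times\R$ is some linear coordinate system.

Write $\sr(a)=\operatorname{sign}(a)\sqrt{|a|}$. Considering equal and opposite signs separately gives
\begin{equation}\label{sr}
|a-b|\le|\sr a-\sr b|\,\big(\sqrt{|a|}+\sqrt{|b|}\big)\le2|a-b| .
\end{equation}
In particular $|\sr a-\sr b|^2\le2|a-b|$. A finite set $\cF$ of tame functions defines the pseudometric
\[
\rho_\cF(p,q)=\max_{f\in\cF}|\sr f(p)-\sr f(q)|,\qquad \rho_\emptyset=0 .
\]
For a tame $g$, let $V_g(p,q)$ be the diameter of the set of difference quotients of $t\mapsto g(p+t(q-p))$ on $[0,1]$. Equivalently, it is the oscillation of the derivative of this piecewise $C^1$ function. We say that $\cF$ \emph{controls} $g$ if, for some $C$,
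\begin{equation}\label{control}
V_g(p,q)\le C\rho_\cF(p,q)^2\qquad\text{for all }p,q\in\R^d .
\end{equation}
A \emph{tower} is a chain $\emptyset=\cF_0\subset\cF_1\subset\cdots\subset\cF_s$ of finite sets of tame functions in which $\cF_i$ controls every member of $\cF_{i+1}$.

Algorithm~\ref{alg} outlines how a network evaluates a tower. Stage $(i,j)$ ends at layer $j+O(i+1)$. Thus the stages overlap, and each further layer reduces the error by a factor $M^2$.

\begin{algorithm}[ht]
\caption{Evaluation of a tower in base $M$.}\label{alg}
\KwIn{A parameter $p$.}
\KwOut{For each $g$ in the tower and each $j$, a number $y_j$ with $|y_j-g(p)|\le M^{-2j}$.}
\For{each level $i$, each $g\in\cF_{i+1}$ and $j=0,1,2,\dots$}{
Read the digits that determine $\sr f(p)$ within $3M^{-j-1}$ for all $f\in\cF_i$\;
Find an affine function close to $g$ at all points that are consistent with these values\;
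Evaluate it at $p$ to obtain $y_j$\;
For each possible order of magnitude of $g(p)$, extract one more digit from $y_j$\;}
\end{algorithm}

\section{Convergence Analysis}
We first construct towers and then turn them into networks. The letter $C$ denotes constants that depend only on the fixed functions and sets under discussion.

\subsection{Logarithmic derivatives}
For a complex-valued semialgebraic function $\psi$, a generic point $x$ and $\xi\in\R^d$, put
\[
[\psi]=|D\psi(x)\xi|\,/\,|\psi(x)| ,
\]
with $[\psi]=0$ where $\psi$ vanishes identically. An inequality between such expressions is meant for all $\xi$.

\begin{lemma}\label{poly}
Let $\psi:U\to\C$ be semialgebraic on an open set $U\subset\R^d$. There are finitely many nonzero $P_i\in\C[x]$ such that $[\psi]\le C\sum_i[P_i]$ generically on $U$.
\end{lemma}

\begin{proof}
After removing a hypersurface and splitting $U$, we may assume that $U$ is connected and that $\psi$ is analytic, nowhere zero, and algebraic of some degree $k$ over $\C(x)$. We use induction on $k$. If $k=1$, then $\psi$ is rational and the claim is clear.

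Let $k\ge2$, and let $Q(T)\in\C(x)[T]$ be the minimal polynomial of $\psi$. Choose $\beta(x)$ semialgebraically as a point of $\{0\}\cup\{T:Q'(T)=0\}$ nearest to $\psi(x)$. Put
\[
w=\psi-\beta,\qquad Q(\beta+T)=\sum_jc_jT^j .
\]
Generically $wQ'(\psi)\ne0$. After a further splitting, $\beta$ and all $c_j\in\C(x)[\beta]$ are analytic and have degree less than $k$.

Every root of $Q'$ is at distance at least $|w|$ from $\psi$. On the disc $|T-\psi|\le2|w|$ we therefore have $|Q'(T)|\le3^{k-1}|Q'(\psi)|$, and hence $|Q(T)|\le3^k|wQ'(\psi)|$. This disc contains the disc $|T-\beta|\le|w|$, so Cauchy's estimate gives $|c_jw^j|\le3^k|wQ'(\psi)|$.

Differentiating $\sum_jc_jw^j=0$ yields $Q'(\psi)Dw=-\sum_jw^jDc_j$. Thus $[w]\le3^k\sum_j[c_j]$. Since $|w|\le|\psi|$ and $|\beta|\le2|\psi|$, we obtain
\[
[\psi]\le[w]+2[\beta]\le3^k\sum_j[c_j]+2[\beta],
\]
and the induction hypothesis applies to each term on the right.
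\end{proof}

The next lemma uses a pointwise form of Mostowski's regular projections \cite{Mos}. Its choice of centres follows Parusi\'nski's preparation theorem \cite{Par}.

\begin{lemma}\label{frame}
Given finitely many semialgebraic $\psi_i:\R^d\to\C$, there is a finite set $\cZ$ of graph functions with the following property. At a generic point there are $z_1,\dots,z_d\in\cZ$ such that
\[
|\det(\nabla z_1,\dots,\nabla z_d)|\ge1/C\qquad\text{and}\qquad[\psi_i]\le C\sum_{j=1}^d[z_j]\quad\text{for all }i .
\]
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. By Lemma~\ref{poly} we may assume that the $\psi_i$ are nonzero polynomials. Choose a nonconstant squarefree polynomial $P$ such that each $\psi_i$ divides a power of $P$. Let $P_*$ be its homogeneous part of top degree.

\emph{Choice of a direction.} For $x,v\in\R^d$ with $P_*(v)\neq0$, let $\lambda_j(x,v)$ be the complex roots of $\lambda\mapsto P(x+\lambda v)$ in lexicographic order. Apply Lemma~\ref{poly} to them in $2d$ variables, and add to the resulting list some polynomials that vanish on the exceptional sets. We obtain nonzero polynomials $S_l(x,v)$ with product $S$ such that, wherever $S\neq0$, we have $P_*(v)\ne0$, the $\lambda_j$ are distinct, nonzero and analytic, and $[\lambda_j]\le C\sum_l[S_l]$.

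Fix a finite set $W\subset\R^d$ for which $\|\cdot\|_W=\max_W|\cdot|$ is a norm on polynomials of degree at most $\deg S$. By compactness,
\[
\|S(x,\cdot)\|_W\ge C^{-1}\prod_l\|S_l(x,\cdot)\|_W .
\]
For generic $x$, choose $v\in W$ maximizing $|S(x,v)|$. Then $|S_l(x,v)|\ge C^{-1}\|S_l(x,\cdot)\|_W>0$ for each $l$, and so $\|\nabla_vS_l\|\le C|S_l|$ at $(x,v)$. Hence $\|\nabla_v\lambda_j\|\le C|\lambda_j|$. Implicit differentiation gives $\nabla_v\lambda_j=\lambda_j\nabla_x\lambda_j$, so $\|\nabla_x\lambda_j\|\le C$ for all $j$.

\emph{Choice of a centre.} For each $v\in W$ with $P_*(v)\ne0$, fix linear coordinates $(x',y)$ in which $v$ is the last basis vector. The roots of $P(x',\cdot)$ are $\theta_j(x')=y+\lambda_j$. For generic $x$ and its chosen direction, their gradients near $x'$ are bounded by a fixed constant. By (E), each $\operatorname{Re}\theta_j$ agrees near $x'$ with one of finitely many tame functions. Let $\theta$ be one of these real parts whose value is nearest to $y$, and put $z_d=y-\theta$. Then $|z_d|\le|y-\theta_j|$ and $|\theta-\theta_j|\le2|y-\theta_j|$, so
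\[
[y-\theta_j]\le[z_d]+2[\theta-\theta_j] .
\]
Locally, each $\psi_i$ is a constant times a product of factors $y-\theta_j$. It remains to apply the induction hypothesis, for each $v$, to the functions $\operatorname{Re}\theta_l-\theta_j$ on $\R^{d-1}$. This gives $z_1,\dots,z_{d-1}$, which are also graph functions on $\R^d$. The Jacobian of $(z_1,\dots,z_d)$ is block triangular in the coordinates $(x',y)$, which proves the determinant bound.
\end{proof}

\subsection{Towers}
\begin{lemma}\label{segment}
Suppose that $f\in\cF$ and that $\cF$ controls $f$. Put $h=\rho_\cF(p,q)$ and $\varphi(t)=f(p+t(q-p))$. Then for $t\in[0,1]$,
\[
|\sr\varphi(t)-\sr\varphi(0)|\le Ch,\qquad|\varphi'(t)|\le C\big(h\sqrt{|\varphi(t)|}+h^2\big),
\]
the latter wherever the derivative exists.
\end{lemma}

\begin{proof}
Let $r=\sqrt{|\varphi(0)|}$. By \eqref{sr}, $|\varphi(1)-\varphi(0)|\le2hr+h^2$. By \eqref{control}, every difference quotient of $\varphi$ is then at most $2hr+Ch^2$ in absolute value. For $\Delta=|\sr\varphi(t)-\sr\varphi(0)|$, inequality \eqref{sr} gives $\Delta\max(\Delta,r)\le4hr+2Ch^2$. Hence $\Delta\le Ch$. Thus $r\le\sqrt{|\varphi(t)|}+Ch$, which gives the second claim.
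\end{proof}

\begin{theorem}\label{tower}
For every tame function $g$ on $\R^d$ there is a tower with $g\in\cF_{d+1}$.
\end{theorem}

\begin{proof}
For $d=0$ take $\cF_1=\{g\}$. Let $d\ge1$. Pullbacks of towers by linear maps and levelwise unions of towers are towers. Also $V_{y-\theta}(p,q)=V_\theta(p',q')$. By induction, any finite set of graph functions therefore lies in the level $\cF_d$ of some tower. We choose these graph functions so that $\cF_d$ controls $g$, and then take $\cF_{d+1}=\cF_d\cup\{g\}$.

\emph{Step 1: the Hessian.} Apply Lemma~\ref{frame} to the functions $\partial_ig+\operatorname{Lip}(g)+1$, which are bounded and positive. At a generic point, the Hessian $H$ of $g$ satisfies $\|H\xi\|\le C\sum_j|Dz_j\xi|/|z_j|$. The basis $e_1,\dots,e_d$ dual to $Dz_1,\dots,Dz_d$ is bounded, by Cramer's rule. Since $H$ is symmetric,
\[
|e_i^THe_j|\le\frac{C}{\max(|z_i|,|z_j|)}\le\frac C{\sqrt{|z_iz_j|}} .
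\]
(Second derivative bounds of this kind appear in \cite{HY}.) Consequently, there is a proper algebraic set $Z$ off which $g$ and all $z\in\cZ$ are analytic, no $z\in\cZ$ vanishes, and
\begin{equation}\label{hess}
|\xi^TH\xi|\le C\sum_{z\in\cZ}\frac{(Dz\,\xi)^2}{|z|} .
\end{equation}

\emph{Step 2: the kinks.} There are a closed semialgebraic $Z_0\subset Z$ of dimension at most $d-2$ and a finite set $\cZ'$ of graph functions such that the following hold near each point of $Z\setminus Z_0$.
\begin{itemize}
\item[(a)] $Z$ is the zero set of some $z\in\cZ'$ that is $C^1$ there and has $\|\nabla z\|\ge1$.
\item[(b)] $\nabla g$ extends continuously to $Z$ from each side.
\end{itemize}
Indeed, up to a set of dimension at most $d-2$, $Z$ is a finite union of $C^1$ graphs of bounded slope over open subsets of coordinate hyperplanes. So (a) follows from (E). For (b), the frontier of the graph of $\nabla g$ over $\R^d\setminus Z$ has dimension at most $d-1$. Its fibres are therefore finite outside a set of dimension at most $d-2$. A one-sided cluster set of the bounded map $\nabla g$ is connected, so it is a single point whenever it is finite.

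The two limits in (b) have the same tangential part, namely the gradient of $g|_Z$. Hence their scalar products with any $\xi$ differ by at most $2\operatorname{Lip}(g)|Dz\,\xi|$.

Now choose a tower whose level $\cF_d$ contains $\cZ$, $\cZ'$ and the coordinate functions. For $p\ne q$ put
\[
h=\rho_{\cF_d}(p,q)>0,\qquad x(t)=p+t(q-p),\qquad G=g\circ x,\qquad\varphi_z=z\circ x .
\]

\emph{Step 3: between the kinks.} Suppose that $[a,b]\subset[0,1]$ and that $x([a,b])$ misses $Z$. By Lemma~\ref{segment}, $\varphi_z'^2/|\varphi_z|$ is at most $Ch^2$ where $|\varphi_z|\ge h^2$, and at most $Ch^2|\varphi_z'/\varphi_z|$ elsewhere. Each $\varphi_z$ has a bounded number of monotonicity intervals. Integrating \eqref{hess} therefore gives
\begin{equation}\label{log}
X:=\frac{|G'(b)-G'(a)|}{h^2}\le C(1+\log Y),\qquad Y:=\max_{z\in\cZ}\frac{\max_{[a,b]}|\varphi_z|}{\min_{[a,b]}|\varphi_z|} .
\end{equation}
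Both $X$ and $Y$ are semialgebraic functions on the semialgebraic set of such quadruples $(p,q,a,b)$. If $X$ were unbounded, we could choose a quadruple with $X\ge\tau$ as a semialgebraic function of $\tau$. Along this curve $Y$ grows at most polynomially in $\tau$, contradicting \eqref{log}. Hence $|G'(b)-G'(a)|\le Ch^2$.

\emph{Step 4: the whole segment.} For generic $(p,q)$, the segment misses $Z_0$ and meets $Z$ in a bounded number of interior points. At each of them, the function $z$ in (a) vanishes, so $|\varphi_z'|\le Ch^2$ by Lemma~\ref{segment}. By Step 2, $G'$ jumps there by at most $Ch^2$. With Step 3, this proves \eqref{control} for generic pairs. As a supremum of continuous functions, $V_g$ is lower semicontinuous. Since $\rho_{\cF_d}$ is continuous, \eqref{control} holds for all pairs.
\end{proof}

We next pass from segments to arbitrary sets by a standard Whitney-type argument; compare \cite{BK}.

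\begin{lemma}\label{affine}
Fix a tower, a function $g\in\cF_{i+1}$ and a cube $\Omega$. If $0<h\le1$ and $A\subset\Omega$ has $\rho_{\cF_i}$-diameter at most $2h$, then there is an affine function $\ell$, with coefficients bounded by $C$, such that $|g-\ell|\le Ch^2$ on $A$.
\end{lemma}

\begin{proof}
Assume $A\neq\emptyset$. By \eqref{sr}, the Euclidean $h^2$-neighbourhood of $A$ has $\rho_{\cF_i}$-diameter at most $Ch$. The set $\cF_i$ controls its own members. By Lemma~\ref{segment}, adding all segments between the points of a set multiplies its $\rho_{\cF_i}$-diameter by at most a constant. After $d$ such steps we see that the closed convex hull $B$ of the neighbourhood has $\rho_{\cF_i}$-diameter at most $Ch$. So $V:=\sup_{B\times B}V_g\le Ch^2$.

Let $\ell$ interpolate $g$ at the vertices of a simplex of maximal volume in $B$, and put $e=g-\ell$. For $p,q\in B$ and $t\in[0,1]$,
\[
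|e((1-t)p+tq)-(1-t)e(p)-te(q)|\le V .
\]
Induction over the faces gives $|e|\le dV$ on the simplex. By maximality, every $q\in B$ has barycentric coordinates in $[-1,1]$. If $p$ is the centroid and $t=1/(d+2)$, then $(1-t)p+tq$ lies in the simplex. Hence $|e(q)|\le(d+2)(2d+1)V$. Finally, $g$ is Lipschitz and $B$ contains a ball of radius $h^2$ centred in $\Omega$, so the coefficients of $\ell$ are bounded.
\end{proof}

\subsection{Networks}
A \emph{mixed network} may use threshold neurons $\mathbf 1[t>0]$ as well as ReLU neurons. Any value can be carried to the next layer as $\sigma(t)-\sigma(-t)$. Numbers in $\Gamma_b=2^{-b}\mathbb Z\cap[-2^b,2^b]$ are stored in two's complement, so each is a linear function of its bits.

We use the following theorem of circuit complexity \cite{HAB}: comparison, iterated addition, iterated multiplication and division of binary integers are computed by threshold circuits of constant depth and polynomial size. The next lemma is a variant of Je\v r\'abek's root-finding theorem \cite{Jer}, and uses his idea of starting near the critical points. We prove it because we need a depth that is independent of the degree.

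\begin{lemma}\label{digital}
There is an absolute constant $c_0$ with the following property. For every bounded semialgebraic $\Lambda:\R^k\to\R$ there is $K$ such that, for $b\ge K$, a mixed network of depth $c_0$ and width $b^K$ maps the bits of $s\in\Gamma_b^k$ to the bits of $2^{-b}\lfloor2^b\Lambda(s)\rfloor$.
\end{lemma}

\begin{proof}
The condition $t\le\Lambda(s)$ is a Boolean combination of sign conditions on finitely many polynomials $Q_i(s,t)$. Prescribing their signs on $\Gamma_b^{k+1}$ imposes homogeneous linear equations and strict inequalities, with $O(b)$-bit integer coefficients, on the boundedly many coefficients of the $Q_i$. This system is solvable, so by Cramer's rule it has an integer solution with $O(b)$ bits. We replace the $Q_i$ by these integer polynomials.

The required output is the unique $t\in\Gamma_b$ such that the condition holds at $t$ and fails at the next grid point. Hence some $Q_i(s,\cdot)$ is nonconstant and has a root in $[t,t+2^{-b}]$. Its roots, and those of its nonconstant derivatives, have modulus at most $2^{O(b)}$.

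For each fixed degree $D$, we construct $b^{O(1)}$ rational functions of the coefficients of such a polynomial $Q$, so that every root $\zeta$ of $Q$ is within $\delta_D=2^{D-2b}$ of one of their values. The case $D=1$ is clear. For $D\ge2$, let $\beta$ be a root of $Q'$ nearest to $\zeta$, let $r=|\zeta-\beta|$, and let $\hat\beta$ be a value from the list for $Q'$ with $|\hat\beta-\beta|\le\delta_{D-1}$. If $r\le\delta_{D-1}$, then $\hat\beta$ itself suffices.

Otherwise, the disc $|T-\zeta|\le r/(10D)$ contains a point $\hat\beta+2^l\nu$, where $l$ is an integer with $|l|=O(b)$ and $\nu$ is a Gaussian integer with $|\nu|\le40D+1$. On this disc $|Q''/Q'|\le2D/r$, so $|Q'|$ varies by a factor less than $2$. A Newton step $T\mapsto T^+$ therefore satisfies $|T^+-\zeta|\le(2D/r)|T-\zeta|^2$, and $O(\log b)$ steps reach the accuracy $\delta_D$. We list all $\hat\beta$ and the resulting iterates for all choices of $\hat\beta$, $l$ and $\nu$.

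Each listed function uses $O(\log b)$ arithmetic operations and constants with $O(b)$ bits. Its real part is thus a quotient of integer polynomials in boundedly many variables, with degree and bit length $b^{O(1)}$. We expand these polynomials in advance. For all $i$ and all possible degrees in parallel, the circuit evaluates the monomials, adds, and divides, discarding zero denominators. It then tests the defining property of $t$ exactly at the few grid points adjacent to each result, and outputs the point that passes. The number of stages is absolute.
\end{proof}

\begin{lemma}\label{pipeline}
There is an absolute constant $c$ with the following property. For every tame $g$ on $\R^d$ and every cube $\Omega=[-R,R]^d$ there is $K$ such that, for all $J\ge1$ and all powers of two $M\ge K$, some mixed network of depth $J+c(d+1)$ and width at most $KJM+(J\log_2M)^K$ approximates $g$ on $\Omega$ within $KM^{-2J}$.
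\end{lemma}

\begin{proof}
Take the tower of Theorem~\ref{tower}, and scale its members so that they are bounded by $1$ on $\Omega$. We prove the following statement by induction on $i$. For every $J$ there is a mixed network of the stated width such that, for each $f\in\cF_i$ and $0\le j\le J$, some affine function $y_j$ of the outputs of layer $j+ci$ satisfies
\begin{equation}\label{signal}
|y_j-f(p)|\le M^{-2j}\qquad\text{for all }p\in\Omega .
\end{equation}
The case $i=0$ is empty. Assume the statement for $i$, with $J+2$ in place of $J$.

\emph{Step 1: digits.} Fix $f\in\cF_i$. Rounding to a nearest integer in $[-3M,3M]$ is the function
\[
\operatorname{rd}(\tau)=-3M+\sum_{l=-3M}^{3M-1}\mathbf 1[\tau>l+\tfrac12] .
\]
For $0\le k\le j\le J+2$, define $a_{k,k-1}=0$ and
\[
n_{k,j}=\operatorname{rd}\big(M^{k+j}(y_j-a_{k,j-1})\big),\qquad a_{k,j}=a_{k,j-1}+M^{-k-j}n_{k,j} .
\]
Both $y_j$ and $a_{k,j-1}$ are affine functions of layer $j+ci$. So $n_{k,j}$ and $a_{k,j}$ are affine functions of layer $j+ci+1$, at a cost of $O(M)$ neurons for each $k$. Every bit of $n_{k,j}$ is an affine function of the same threshold neurons. We carry all these bits forward.

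If $|n_{k,j}|<3M$, then $|a_{k,j}-y_j|\le\frac12M^{-k-j}$, and so
\begin{equation}\label{digit}
|a_{k,j}-f(p)|\le\tfrac32M^{-k-j} .
\end{equation}
If $|f(p)|\le M^{-2k}$, then $|n_{k,j}|<3M$ for all $j\ge k$. Indeed, the argument of $\operatorname{rd}$ has absolute value at most $2$ for $j=k$, and inductively at most $1+\frac32M$ for $j>k$.

Let $\hat f_j=a_{k,j}$, where $k\le j$ is the largest index with $|n_{k,j}|<3M$. The index $0$ always qualifies. Either $k=j$ or $|f(p)|>M^{-2k-2}$. In both cases \eqref{sr} and \eqref{digit} give
\begin{equation}\label{known}
|\sr\hat f_j-\sr f(p)|\le3M^{1-j} .
\end{equation}
Put $b=2(J+2)\log_2M$, so that $\hat f_j\in\Gamma_b$. Its bits are obtained from those of the digits by iterated addition and selection. This takes width $b^{O(1)}$ and an absolute number $c_1$ of layers.

\emph{Step 2: affine functions.} Fix $f^+\in\cF_{i+1}$. For a vector $a=(a_f)_{f\in\cF_i}$ and $0<h\le1$, let
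\[
A(a,h)=\{p\in\Omega:\ |\sr f(p)-\sr a_f|\le h\text{ for all }f\in\cF_i\} .
\]
By Lemma~\ref{affine} and semialgebraic choice, there is an affine function $\ell_{a,h}$ with $|f^+-\ell_{a,h}|\le Ch^2$ on $A(a,h)$, whose coefficients are bounded semialgebraic functions of $(a,h)$. These functions do not depend on $M$ or $J$. We extend them by zero to other values of $h$.

For $j\le J$, take $a_f=\hat f_{j+2}$ and $h=3M^{-j-1}$. Then $p\in A(a,h)$ by \eqref{known}. Lemma~\ref{digital} gives the coefficients of $\ell_{a,h}$ to $b$ binary places in $c_0$ layers. One more layer multiplies their bits by the coordinates of $p$, since
\[
\beta t=\sigma(t-R+2R\beta)-R\beta\qquad\text{for }\beta\in\{0,1\},\ |t|\le R .
\]
The resulting value differs from $f^+(p)$ by at most $C(h^2+2^{-b})$, which is at most $M^{-2j}$ for large $M$. It is available at layer $j+ci+c_0+c_1+4$. This proves \eqref{signal} for $i+1$ with $c=c_0+c_1+4$.

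The circuits for different $j$ use separate neurons, so the added width is $O(JM)+(J\log_2M)^{O(1)}$. Taking $i=d+1$ and $j=J$, and undoing the scaling, completes the proof.
\end{proof}

The threshold neurons are removed by taking a median of shifted copies, an idea from \cite{LSYZ}.

\begin{lemma}\label{median}
Suppose that a mixed network of width $W$ and depth $L$ approximates a continuous function $g$ within $\varepsilon>0$ on $[-R-1,R+1]^d$. Then a ReLU network of width $O(dW)$ and depth $L+2d+1$ approximates $g$ within $2\varepsilon$ on $[-R,R]^d$.
\end{lemma}

\begin{proof}
At every point, the input of each neuron equals one of finitely many affine functions of $p$. Let $Y$ be the union of the zero sets of the nonconstant ones. Replace $\mathbf 1[t>0]$ by $(\sigma(t)-\sigma(t-\delta))/\delta$. Given $\tau>0$, for small $\delta$ the new network $\Phi$ agrees with the old one at distance at least $\tau$ from $Y$.

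Choose $\xi_1,\dots,\xi_{2d+1}\in[-1,1]^d$ so small that $|g(p+\xi_i)-g(p)|\le\varepsilon$ on $[-R,R]^d$. Any $d+1$ normal vectors are linearly dependent. For a generic choice of the $\xi_i$, therefore, no point lies in $d+1$ of the sets $Y-\xi_i$. By compactness, the same holds in $[-R,R]^d$ for their $\tau$-neighbourhoods when $\tau$ is small. So at least $d+1$ of the values $\Phi(p+\xi_i)$ are within $2\varepsilon$ of $g(p)$, and hence so is their median. Odd--even transposition sort computes the median with $2d+1$ ReLU layers of width $O(d)$.
\end{proof}

We can now prove the upper bound.

\begin{theorem}\label{main}
There is an absolute integer $C_0\ge1$ with the following property. Let $E\subset\R^d$ be compact, and let $\mathbf u:E\to\R^n$ be semialgebraic with $\|\mathbf u(p)-\mathbf u(q)\|_\infty\le H\|p-q\|^\alpha$, where $H>0$ and $0<\alpha\le1$. Then there is $K=K(\mathbf u,H)\ge1$ such that
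\[
\cE_{N,L}(\mathbf u)\le2H\Big(\frac{KL}{N}\Big)^{2\alpha(L-C_0d)}\qquad\text{whenever }L>C_0d\text{ and }N\ge KL^K .
\]
\end{theorem}

\begin{proof}
By scaling, assume $H=1$. The components are computed in parallel, so consider one component $u$. The function
\[
g(p,t)=\min_{q\in E}\{t\,u(q)+\|p-q\|\}
\]
is tame on $\R^{d+1}$. Choose $C_0$ so that $C_0d\ge c(d+2)+2d+3$ for all $d\ge1$, and put $J=L-C_0d$. Apply Lemmas~\ref{pipeline} and~\ref{median} to $g$ on a cube containing $E\times[0,1]$. Let $M$ be the largest power of two not exceeding $N/(K'L)$, where $K'$ is a large constant. If $K$ is large enough and $N\ge KL^K$, the resulting network has width at most $N/n$, depth at most $L$, and error at most $\varepsilon=(KL/N)^{2J}\le1$. Identity layers make the depth exactly $L$.

Fix $t=\varepsilon^{1-\alpha}$. For $p\in E$,
\[
0\le u(p)-\frac{g(p,t)}t\le\sup_{r\ge0}\big(r^\alpha-r\varepsilon^{\alpha-1}\big)\le\varepsilon^\alpha .
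\]
Dividing the output of the network by $t$ thus approximates $u$ within $\varepsilon^\alpha+\varepsilon/t=2\varepsilon^\alpha$.
\end{proof}

\begin{remark}
The modulus of continuity $\omega$ of a branch is semialgebraic. Unless the branch is locally constant, $\omega(r)$ is therefore comparable to $r^\alpha$ near $0$ for some rational $\alpha\in(0,1]$. So Theorem~\ref{main} applies to every such branch, and in the stated range of $N$ and $L$ it reads
\[
\cE_{N,L}(\mathbf u)\le C\,\omega\big((KL/N)^{2(L-C_0d)}\big) .
\]
\end{remark}

\begin{remark}\label{set}
The bifurcation set $\mathcal B=\{p\in E:\det\mathbf F_{\mathbf u}(\mathbf u(p),p)=0\}$ can be represented at the Lipschitz rate, whatever $\alpha$ is. Suppose $\mathcal B\ne\emptyset$. Apply Theorem~\ref{main} to $\operatorname{dist}(\cdot,\mathcal B)$ on $[-R,R]^d$, and subtract the error bound from the output. The resulting network is nonpositive on $\mathcal B$. It is positive at every point of the cube farther than $4(KL/N)^{2(L-C_0d)}$ from $\mathcal B$.
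\end{remark}

\section{Examples and lower bounds}
The lower bounds in this section hold for all choices of the weights, and hence for every training method. The first two examples are taken from \cite{HZ}.

\subsection{One-dimensional example}\label{one}
On a line, each hidden layer cuts each affine piece into at most $N+1$ pieces. A network is thus affine on some subinterval of $[-1,1]$ of length $2(N+1)^{-L}$. For $g_0(p)=p^2$ on $[-1,1]$, this gives the classical bound \cite{Tel16,Yar}
\begin{equation}\label{count}
\cE_{N,L}(g_0)\ge\tfrac12(N+1)^{-2L},\qquad L\ge0 .
\end{equation}
So the coefficient $2\alpha$ in Theorem~\ref{main} is optimal for $\alpha=1$.

For $\alpha<1$, the obvious candidate is the turning point $x^2-p=0$ on $[0,2]$, but it is too easy. Let $g(s)=\sqrt{\min(4,\max(1,s))}-1$. By telescoping, $\sum_{k=0}^T2^{-k}g(4^kp)$ is within $2^{-T}$ of $\sqrt p$. Take $T=\lceil2L\log_2N\rceil$, use one layer for the truncations, and apply Theorem~\ref{main} to the Lipschitz function $\sqrt s$ on $[1,4]$. For fixed $L>C_0+1$ we obtain
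\[
\cE_{N,L}(\sqrt p\,)=O\big((\log N/N)^{2(L-C_0-1)}\big)\qquad\text{as }N\to\infty .
\]
Each layer still gains almost $N^2$, although $\alpha=1/2$. The next example shows that curvature of the bifurcation set changes this.

\subsection{Two-dimensional example}\label{two}
\begin{lemma}\label{strip}
Let $\phi$ be $C^2$ with $|\phi''|\ge\kappa>0$ on a compact interval $I$. For every ReLU network on $\R^2$ of width $N$ and depth $L$, there is $s\in I$ such that the network is affine on the segment
\[
\{(s,\phi(s)+z):\ |z|\le\kappa|I|^2(13N)^{-2L}\} .
\]
\end{lemma}

\begin{proof}
For an interval $I'\subset I$, let $S(I')=\{(s,\phi(s)+z):s\in I',\ |z|\le\kappa|I'|^2\}$. Suppose that the inputs of the neurons in some layer are affine on $S(I')$. Divide $I'$ into $13N$ closed intervals of equal length $h$.

A nonzero affine function $a_0+a_1s+a_2y$ has zeros in at most $12$ of the corresponding strips. This is clear if $a_2=0$. Otherwise normalize $a_2=1$. A zero in a strip then requires $|a_0+a_1s+\phi(s)|\le\kappa h^2$. This inequality defines at most two intervals, and a second difference shows that each has length at most $4h$. Each therefore meets at most six of the subintervals.

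Hence on one of the smaller strips, which are connected, no neuron of the layer changes sign. The inputs of the next layer are affine there. Starting from $I$ and repeating this $L$ times proves the lemma.
\end{proof}

\begin{theorem}\label{curved}
Let $\phi$ be as in Lemma~\ref{strip}, with $|I|>0$, and let $0<\alpha<1$. Suppose that, for some $z_0>0$, the domain of $u$ contains $(s,\phi(s)+z)$ for all $s\in I$ and $0\le z\le z_0$. Suppose also that
\[
u(s,\phi(s)+z)=u(s,\phi(s))+a(s)z^\alpha+o(z^\alpha)\qquad\text{as }z\to0^+,
\]
uniformly in $s$, with $\inf_I|a|>0$. Then there is $c>0$ such that $\cE_{N,L}(u)\ge c\,(13N)^{-2\alpha L}$ for all $N,L\ge1$.
\end{theorem}

\begin{proof}
Shrink $I$, independently of $N$ and $L$, so that $\kappa|I|^2$ is small. Take $s$ from Lemma~\ref{strip} and put $\delta=\kappa|I|^2(13N)^{-2L}$. At $z=0,\delta/2,\delta$, the second difference of the network is zero. That of $u$ is at least $\frac12(2^{1-\alpha}-1)|a(s)|\delta^\alpha$ in absolute value. The error at one of the three points is at least a quarter of this.
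\end{proof}

The theorem applies to the nonnegative solution of $x^l=(p_2-p_1^2)^k$ on $\{p_1^2\le p_2\le1\}$, for all integers $0<k<l$. Together with \eqref{count}, this shows that the coefficient $2\alpha$ is optimal for every rational $\alpha\in(0,1]$ and every $d\ge2$.

In \cite{HZ}, the equation $x^2+bx+c=0$ is trained on the branch
\[
u=\tfrac12\big(-b+\sqrt{b^2-4c}\,\big),\qquad|b|\le2,\quad b^2/8\le c\le b^2/4 .
\]
Here $u=-b/2+\sqrt z$ with $z=b^2/4-c$. Apply Lemma~\ref{strip} in the coordinates $(b,-c)$ with $I=[1,3/2]$ and $\kappa=1/2$, so that $\delta=\frac18(13N)^{-2L}$. The second difference has absolute value $(\sqrt2-1)\sqrt\delta$. Hence
\[
\frac1{28}(13N)^{-L}\le\cE_{N,L}(u)\le C\Big(\frac{KL}N\Big)^{L-2C_0},
\]
where the upper bound requires $L>2C_0$ and $N\ge KL^K$. The gain per layer is $N$, against almost $N^2$ for the same fold with one parameter.

The factor $2$ in Remark~\ref{set} is also optimal. A network that is nonpositive on the parabola $c=b^2/4$, $|b|\le2$, is nonpositive at one end of the segment in Lemma~\ref{strip}. That end is at distance at least $\delta/\sqrt2$ from this curve.

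\subsection{High-dimensional example}
Finally, we show that a loss of layers growing with $d$ is unavoidable. We hide small copies of a function along a variety that no hyperplane follows closely, so that the first layer misses one of the copies.

\begin{theorem}\label{delay}
Let $d\ge2$ and $m=\lfloor(d-1)/(\lceil\log_2d\rceil+3)\rfloor$. There is a Lipschitz semialgebraic function $u$ on $[-1,1]^d$ with the following property. For every $\eta>0$ there is $c>0$ such that
\[
\cE_{N,L}(u)\ge c\,(N+1)^{-2L+m-\eta}\qquad\text{for all }N\ge1,\ L\ge m .
\]
\end{theorem}

\begin{proof}
Put $k=\lceil\log_2d\rceil+2$. There are $2^k-k-1\ge d$ multilinear monomials of degree at least two in $x_1,\dots,x_k$.

Let $g$ be Lipschitz and semialgebraic on $[-1,1]^q$, where $q<d$. The function $t\,g(y/t)$ is Lipschitz on the cone $\{t>0,\ \|y\|_\infty\le t\}$. Let $\tilde g$ be a tame extension of it to $\R^{q+1}$. Let $\Theta:\R^k\to\R^{q+1}$ list $q+1$ distinct monomials of the above kind, and define
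\[
g^+(x,w)=\tilde g(w-\Theta(x)),\qquad(x,w)\in[-1,1]^{k+q+1} .
\]
This function is Lipschitz and semialgebraic. We claim that for each $0<\beta<1$ there is $c_\beta>0$ with
\begin{equation}\label{step}
\cE_{N,L}(g^+)\ge c_\beta N^{-1/\beta}\,\cE_{N,L-1}(g),\qquad L\ge1 .
\end{equation}

Let $x$ be uniformly distributed on $[0,1/2]^k$. For a nonzero multilinear polynomial $P$, let $\|P\|$ be the largest absolute value of a coefficient. Then
\begin{equation}\label{moment}
\mathbb E|P(x)|^{-\beta}\le C_\beta^k\|P\|^{-\beta} .
\end{equation}
To see this, write $P=A+x_kB$. Integration in $x_k$ gives at most $C_\beta\max(|A|,|B|)^{-\beta}$. Now use induction on $k$ for whichever of $A$ and $B$ contains the largest coefficient.

For $0<r\le1/2$, consider the affine map
\[
\iota(y)=\big(x,\ \Theta(x)+r(y,1)\big),\qquad y\in[-1,1]^q .
\]
Its image lies in the domain of $g^+$, and $g^+\circ\iota=rg$. On this image, the input $a_0+a\cdot x+a'\cdot w$ of a first-layer neuron equals $P(x)+ra'\cdot(y,1)$, where $P=a_0+a\cdot x+a'\cdot\Theta(x)$. It is constant in $y$ if $a'=0$. Otherwise $\|P\|\ge\|a'\|_\infty>0$, and the input can change sign only if $|P(x)|\le rd\|P\|$. By \eqref{moment} and Markov's inequality, this has probability at most $C_\beta^k(rd)^\beta$.

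Take $r=c_\beta N^{-1/\beta}$ with $c_\beta$ small. Then for some $x$, none of the $N$ first-layer neurons changes sign on the image of $\iota$. The network composed with $\iota$ thus agrees on $[-1,1]^q$ with a network of depth $L-1$. Dividing by $r$ proves \eqref{step}.

Start from $g_0$ and apply the operation $g\mapsto g^+$ a total of $m$ times. The result has $1+m(k+1)\le d$ variables, and we add dummy variables to obtain $u$. By \eqref{step} and \eqref{count},
\[
\cE_{N,L}(u)\ge\tfrac12c_\beta^mN^{-m/\beta}(N+1)^{-2(L-m)} .
\]
It remains to choose $\beta$ with $m/\beta\le m+\eta$.
\end{proof}

\begin{remark}
Let $\gamma(d,L)$ be the supremum of all $\gamma$ such that every Lipschitz semialgebraic function on $[-1,1]^d$ has $\cE_{N,L}=O(N^{-\gamma})$ as $N\to\infty$. For $L>C_0d$, Theorems~\ref{main} and~\ref{delay} give
\[
2L-2C_0d\ \le\ \gamma(d,L)\ \le\ 2L-(1-o(1))\frac d{\log_2d},
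\]
where $o(1)$ tends to zero as $d\to\infty$, uniformly in $L$.
\end{remark}

\section{Conclusion}
For polynomial systems and wide ReLU networks, the rate \eqref{old} can be replaced by one in which each layer beyond the first $O(d)$ gains a factor of order $(N/L)^{2\alpha}$, however degenerate the bifurcations are. The power $2\alpha$ of $N$ is optimal in the worst case once there are two parameters. The number of lost layers is optimal up to a factor $\log d$.

These are approximation results. The weights may be very large, the constant $K$ is not estimated, and we do not claim that training finds these networks. Two questions remain open. One is whether the worst-case loss has order $d$, order $d/\log d$, or an order in between. The other is whether the same gain per layer holds when the width is fixed and the depth grows. In that regime, the circuits of Lemma~\ref{digital} no longer fit into a layer.

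\begin{thebibliography}{99}
\bibitem{HZ} W. Hao and C. Zheng. Learn bifurcations of nonlinear parametric systems via equation-driven neural networks. arXiv:2112.07751, 2021.
\bibitem{SYZ} Z. Shen, H. Yang, and S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.}, 157, 2022.
\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53, 2021.
\bibitem{Tel17} M. Telgarsky. Neural networks and rational functions. In \emph{ICML}, 2017.
\bibitem{LSW} Y. Lai, D. Sun, and Y. Wang. Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589, 2026.
\bibitem{MOPS} C. Marcati, J. A. A. Opschoor, P. C. Petersen, and C. Schwab. Exponential ReLU neural network approximation rates for point and edge singularities. \emph{Found. Comput. Math.}, 23, 2023.
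\bibitem{KBK} A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, and H. S\'aez de Oc\'ariz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.
\bibitem{MLH} S. D. Mis, M. Lassas, and M. V. de Hoop. Semialgebraic neural networks: from roots to representations. arXiv:2501.01564, 2025.
\bibitem{Tel16} M. Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.
\bibitem{Mos} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.}, 243, 1985.
\bibitem{Par} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 27, 1994.
\bibitem{HY} I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. \emph{J. Eur. Math. Soc.}, 20, 2018.
\bibitem{TE} K. S. Trivedi and M. D. Ercegovac. On-line algorithms for division and multiplication. \emph{IEEE Trans. Comput.}, C-26, 1977.
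\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{KP} K. Kurdyka and A. Parusi\'nski. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.}, 43, 2006.
\bibitem{BK} Y. A. Brudnyi and N. J. Kalton. Polynomial approximation on convex subsets of $\R^n$. \emph{Constr. Approx.}, 16, 2000.
\bibitem{HAB} W. Hesse, E. Allender, and D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. System Sci.}, 65, 2002.
\bibitem{Jer} E. Je\v r\'abek. Root finding with threshold circuits. \emph{Theoret. Comput. Sci.}, 462, 2012.
\end{thebibliography}

\end{document}
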